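\documentclass[11pt,reqno]{amsart}

\usepackage{times,amssymb,amsthm,amsmath,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[left=1in,right=1in,top=1.3in,bottom=1.3in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{construction}{Construction}[section]

\newcommand{\ff}{\mathbb F}
\newcommand{\ee}{\mathbb E}
\newcommand{\mC}{\mathcal C}
\newcommand{\cW}{\mathscr W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bfH}{\boldsymbol H}
\newcommand{\bfJ}{\boldsymbol J}
\newcommand{\bfM}{\boldsymbol M}
\newcommand{\bfV}{\boldsymbol V}
\newcommand{\bfX}{\boldsymbol X}
\newcommand{\bfY}{\boldsymbol Y}
\newcommand{\bfZ}{\boldsymbol Z}
\newcommand{\bfPi}{\boldsymbol\Pi}
\newcommand{\bfSi}{\boldsymbol\Sigma}
\newcommand{\one}{\mathbf 1}
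\newcommand{\tr}{\intercal}
\newcommand{\Er}{E_{\mathrm r}}
\newcommand{\Es}{E_{\mathrm s}}
\DeclareMathOperator{\NC}{NC}

\begin{document}

\title[Punctured LDPC codes of fixed degree on wiretap channels]{Punctured LDPC codes of fixed degree on wiretap channels: Exponential security bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that nested LDPC codes of fixed check degree provide exponentially strong secrecy when three bits of every parity check are left untransmitted. For binary memoryless symmetric channels with capacities $C_E<C_B<1$, one sufficiently large degree, depending only on $C_B$, serves all rates below $C_B-C_E$. The error probability of maximum likelihood decoding and the information leakage are both $2^{-\Omega(n)}$, for every message distribution. The parity-check matrices are regular, except that their column weights may differ by one. The earlier bound for regular codes, due to Pathegama and Barg, was $O(\log^2 n)$ bits of leakage with degrees of order $\log n$. If $C_E>0$, then for codes with $O(n)$ checks of bounded degree the number three cannot be lowered. We also prove that the unpunctured ensemble with a large enough logarithmic degree is strongly secure, answering a question of these authors.
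\end{abstract}

\maketitle

\section{Introduction}

\subsection{The wiretap channel}
A sender $A$ wishes to convey a message $\bfM$ to a receiver $B$ in $n$ uses of a channel $\cW_B$. Every transmitted word $\bfX$ also reaches an eavesdropper $E$ through a second channel $\cW_E$ \cite{wyner}. We write $\bfY$ and $\bfZ$ for the words received by $B$ and $E$. Until Section~\ref{sec:general}, both channels are binary-input memoryless symmetric (BMS), with capacities $C_B>C_E$.

The receiver should recover $\bfM$ with small error probability, while the {\em leakage} $I(\bfM;\bfZ)$ should be small. One speaks of {\em weak secrecy} if the leakage is $o(n)$ for a uniform message, and of {\em strong secrecy} if it is $o(1)$. If it is $o(1)$ uniformly over all message distributions, the scheme is {\em semantically secure} \cite{btv}. The largest rate compatible with reliability and secrecy is the secrecy capacity $C_s$ \cite{ck}. It equals $C_B-C_E$ when $\cW_B$ is less noisy than $\cW_E$ \cite{vandijk}.

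\subsection{Secrecy and sparse-graph coding schemes}
In Wyner's coset scheme one fixes linear codes $\mC_E\subset\mC_B$, identifies the messages with the cosets in $\mC_B/\mC_E$, and sends a uniform element of the chosen coset. Exponentially small leakage can be obtained by defining $\mC_E$ through a universal hash function \cite{hm,hayashi,btv}, and such functions can even be computed by specially designed circuits of linear size \cite{ikos}. Our subject is the secrecy that a plain LDPC ensemble provides with no hashing stage.

LDPC codes were applied to erasure wiretap channels under weak secrecy in \cite{thangaraj}. For a noiseless main channel and an erasure eavesdropper, duals of LDPC codes give strong secrecy \cite{suresh,subramanian}. Muramatsu and Miyake \cite{mm1,mm2} treated general channels using other ensembles of sparse matrices, whose weights grow with $n$.

The work closest to ours is by Pathegama and Barg \cite[Theorems 3.5 and 4.2]{pb}. They consider nested codes from Gallager's regular ensemble with row weight $a\log n$, where $a=a(\epsilon,\cW_E)$. They prove that these codes reach the rate $C_B-C_E-\epsilon$ under maximum likelihood (ML) decoding with leakage $O(\log^2n)$, and they ask whether strong secrecy holds.

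We will use LDPC codes in which some coordinates are punctured, that is, not transmitted. The ensemble is of the MacKay--Neal type \cite{mackay}. Hidden coordinates are known to make channel capacity attainable with bounded degrees \cite{ha,wm}, and Kasai \cite{kasaiMN} recently proved this for MacKay--Neal codes of small fixed degrees. In \cite{kasaiCSS} he showed that certain nested codes of this type meet the Gilbert--Varshamov bound for quantum codes. These results concern error correction and source coding. Puncturing has also been used on the Gaussian wiretap channel \cite{klinc,wong}, with security measured by the eavesdropper's bit error rate or equivocation rate.

\subsection{Our results}
Let every parity check involve $s$ transmitted bits and $r$ punctured bits, so that a fraction $r/(r+s)$ of the coordinates is punctured. The case $r=0$ is the ensemble of \cite{pb}.

Our main result is Theorem~\ref{thm:main}. Suppose that $C_B<1$, take $r=3$, and fix any $s$ above a threshold that depends only on $C_B$. Then every rate below $C_B-C_E$ is achieved with error probability and leakage $2^{-\Omega(n)}$, for all message distributions. With the same $s$, the gap to $C_B-C_E$ can be reduced to $O(\sqrt{\log n/n})$, the error and leakage then being polynomially small. Compared with \cite{pb}, the leakage drops from $O(\log^2n)$ to an exponentially small quantity, and the degree no longer depends on the length or on the gap. To allow all rates at a fixed $s$, we let the column weights take two consecutive values. If $r$ is a larger constant, of order $\log s$, the codes attain both Gallager's random coding error exponent and Hayashi's secrecy exponent for universal hashing.

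Three punctured bits per check are necessary when $C_E>0$, there are $O(n)$ checks of bounded degree, and the message rate is positive. In this case the leakage is $\Omega(n)$ for $r\le1$ and at least $n^{-O(1)}$ for $r=2$ (Proposition~\ref{prop:lower}).

The method also applies without puncturing. Let $0<C_E<C_B<1$, let $s$ lie between a large constant and $\log^2n$, and let the code rates lie between $C_E$ and $C_B$ with small explicit margins. Theorem~\ref{thm:plain} shows that at positive message rate the leakage is $\Theta(n\theta^s)$, where $\theta\in(0,1)$ is a parameter of $\cW_E$, equal to $(1-2p)^2$ for the binary symmetric channel BSC$(p)$. Thus the ensemble of \cite{pb} is strongly secure for every $a>1/\log(1/\theta)$, whatever the value of $\epsilon$.

Finally, with a shift of the codes and a symbolwise input map, regular codes of fixed degree with $r=3$ achieve every rate below $C_s$ on any discrete memoryless wiretap channel (Theorem~\ref{thm:general}). No symmetry or less noisy condition is needed, but here the degree depends on the rate.

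All the upper bounds on leakage come from one estimate, Proposition~\ref{prop:main}, which for $r\ge 3$ is a leftover hash lemma valid for arbitrary side information. As in \cite{pb}, we do not address efficient decoding. Our threshold for $s$ is large and has not been optimized.

\section{Preliminaries}

We write $\log$ for the binary logarithm, $h$ for the binary entropy function, $|v|$ for the Hamming weight, and $\one$ for the all-ones vector. The {\em bias} of $v\in\ff_2^l$ is $\rho(v)=1-2|v|/l$. For a function $f$ on $\ff_2^n$ put $\hat f(z)=\sum_xf(x)(-1)^{x\cdot z}$. We use the standard inequalities $\sum_{i\le j}\binom li\le(el/j)^j$ for $1\le j\le l$, and
\begin{equation}\label{eq:count}
\#\{v\in\ff_2^l:\rho(v)=\rho\}\le 2^le^{-l\rho^2/2}.
\end{equation}

\subsection{Information measures}
Unless a message is being transmitted, $\bfX$ is uniform on all of $\ff_2^n$. For an observation $\bfZ$ we write $P(x|\bfZ)$ for the posterior probability of $x$, and $\imath(\bfX;\bfZ)=\log(2^nP(\bfX|\bfZ))$ for the information density.

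Consider a single use of a BMS channel $\cW$ of capacity $C$, with uniform input $\bfX_1$ and output $\bfZ_1$. Put $\sigma(\bfZ_1)=P(0|\bfZ_1)-P(1|\bfZ_1)$ and $\theta=\theta(\cW)=\ee\,\sigma(\bfZ_1)^2$. If $0<C<1$, then $0<\theta<1$. By symmetry,
\begin{equation}\label{eq:theta}
\ee[\sigma(\bfZ_1)\mid\bfX_1]=(-1)^{\bfX_1}\theta,\qquad \ee[\sigma(\bfZ_1)^2\mid\bfX_1]=\theta .
\end{equation}
For $n$ uses of the channel,
\begin{equation}\label{eq:beta}
\ee\, P(\bfX+v|\bfZ)=\beta_\theta(v):=\Big(\frac{1-\theta}2\Big)^{|v|}\Big(\frac{1+\theta}2\Big)^{n-|v|}.
\end{equation}
The random coding error exponent \cite{gallager68} and the secrecy exponent of \cite{hayashi} are
\begin{align*}
\Er(R,\cW)&=\max_{0\le t\le1}\,(E_0(t)-tR),& E_0(t)&=t-\log\ee\Big(\sum_{x}P(x|\bfZ_1)^{\frac1{1+t}}\Big)^{1+t},\\
\Es(R,\cW)&=\max_{0\le t\le1}\,(tR-\psi(t)),& \psi(t)&=\log\ee\,2^{t\,\imath(\bfX_1;\bfZ_1)}.
\end{align*}
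The functions $E_0$ and $\psi$ vanish at $0$, have derivative $C$ there, and have bounded second derivatives near $0$. Hence there is $c>0$ such that for all small $\epsilon>0$,
\begin{equation}\label{eq:quad}
\Er(C-\epsilon,\cW)\ge c\epsilon^2,\qquad \Es(C+\epsilon,\cW)\ge c\epsilon^2,\qquad
\Pr\big(\imath(\bfX;\bfZ)\le n(C-\epsilon)\big)\le2^{-c\epsilon^2n}.
\end{equation}
The last inequality is the Chernoff bound.

For a coset scheme, let $R(\mC_B,\mC_E)=(\dim\mC_B-\dim\mC_E)/n$ be the message rate. Let $L(\mC_B,\mC_E)$ be the leakage for a uniform message, and let $L^*(\mC_B,\mC_E)$ be its maximum over all message distributions. Define
\[
P_e(\mC_B,\mC_E)=\Pr\big(P(\bfX+v|\bfY)\ge P(\bfX|\bfY)\text{ for some }v\in\mC_B\setminus\mC_E\big).
\]
On a BMS channel this probability is unchanged by conditioning on $\bfX$. It therefore bounds, for every message, the error probability of the decoder that outputs the coset of an ML codeword.

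\subsection{LDPC codes with punctured bits}
Let $s$ divide $n$ and put $b=n/s$. Let $F_j$ be the $b\times jb$ matrix whose $i$th row has ones exactly in positions $(i-1)j+1,\dots,ij$. Take independent uniform permutation matrices $\bfSi_i$ of order $rb$ and $\bfPi_i$ of order $n$, and stack the {\em layers}
\[
[\,F_r\bfSi_i\mid F_s\bfPi_i\,],\qquad i=1,\dots,s+r.
\]
This gives a matrix $[\bfJ\mid\bfH]$ with $m_0=n+rb$ rows. The rows of each layer add up to $\one$. For a {\em design dimension} $k$, let $[\bfJ_k\mid\bfH_k]$ consist of the first $m=m_0-k$ rows, and define
\[
\mC_k=\{v\in\ff_2^n:\ \bfJ_ku=\bfH_kv\text{ for some }u\in\ff_2^{rb}\}.
\]
In other words, we take the LDPC code with parity-check matrix $[\bfJ_k\mid\bfH_k]$ and puncture its first $rb$ coordinates. This matrix has row weight $s+r$ and column weights $\lfloor m/b\rfloor$ or $\lceil m/b\rceil$. It is regular when $b$ divides $k$, and if in addition $r=0$, we obtain Gallager's ensemble \cite{gallager63}. The codes are nested, $\mC_0\subseteq\mC_1\subseteq\cdots$, and
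\begin{equation}\label{eq:dual}
\mC_k^\perp=\{\bfH^\tr y:\ y\in\ff_2^{m_0}\text{ is supported on the first $m$ coordinates and }\bfJ^\tr y=0\}.
\end{equation}

Fix $\gamma\in(0,1)$. Define $\tau\in(0,1/2)$ by $h(\tau)=\gamma/100$, and put
\[
q=\Big(\frac{1+(1-2\tau)^2}2\Big)^{1/2}\in(1-2\tau,1),\qquad
\Gamma=\{v\in\ff_2^n:|\rho(v)|\ge1-2\tau\}.
\]
Thus $|\Gamma|\le2^{1+\gamma n/100}$. Choose $s_0=s_0(\gamma)$ so that all $s\ge s_0$ satisfy
\begin{equation}\label{eq:s0}
s\ge\frac{10^5}{\gamma^2},\qquad 4es^4q^s\le1,\qquad 512es\,2^{-\gamma s/4}\le1,\qquad \ln\frac{16}\gamma\cdot\log(2es)\le\frac{\gamma s}{100}.
\end{equation}
We call the parameters {\em admissible} if
\begin{itemize}
\item $s$ divides $n$ and $s_0\le s\le\log^2n$;
\item either $r=0$, or $r$ is odd and $3\le r\le\sqrt s$;
\item all design dimensions are integers in $[0,(1-\gamma)n]$.
\end{itemize}
For admissible parameters we have $rb\le\gamma n/100$ and $\gamma n\le m\le m_0\le2n$. The number $d=\lfloor m/b\rfloor$ of complete layers satisfies $d\ge\gamma s/2\ge4$. We put
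\[
K_0=(n+1)^{2(s+r)},\qquad K=(n+1)^{4s}\ge (n+1)^{s+r}K_0,\qquad c_1=40\ln(16/\gamma).
\]
Note that $K$ is polynomial in $n$ when $s$ is fixed, and that $\log K=O(\log^3n)$ always. Throughout, $n$ is sufficiently large.

\section{Punctured LDPC codes on the BMS wiretap channel}

\subsection{Plan of the proof}
For a linear code $\mC$, let $\Lambda(\mC)=I(\bfX+\mC;\bfZ)$ be the information that $\bfZ$ carries about the coset of a uniform vector $\bfX$. It is the average over the cosets of $D(P_{\bfZ|\bfX+\mC}\|P_{\bfZ})$. On a BMS channel all cosets give the same divergence. Since $I(\bfM;\bfZ)$ is at most the average divergence of $P_{\bfZ|\bfM}$ from any fixed distribution, we obtain the familiar bound
\begin{equation}\label{eq:leak}
L^*(\mC_B,\mC_E)\le\Lambda(\mC_E).
\end{equation}
We estimate $\Lambda$ by truncating the posterior and passing to the dual code. Arguments of this kind are standard in privacy amplification and code smoothing \cite{ds,th,pbsmooth}. We need the following version.

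\begin{lemma}\label{lem:fourier}
Let $0\le f_{\bfZ}(x)\le P(x|\bfZ)$, and put $\lambda_{\bfZ}=1-\sum_xf_{\bfZ}(x)$ and $\mu(v)=\ee\sum_xf_{\bfZ}(x)f_{\bfZ}(x+v)$. Then $\hat\mu(z)=\ee\,\hat f_{\bfZ}(z)^2\ge0$, and every linear code $\mC$ satisfies
\[
\Lambda(\mC)\le2n\,\ee\lambda_{\bfZ}+\log\Big(1+4\sum_{z\in\mC^\perp\setminus\{0\}}\hat\mu(z)\Big).
\]
\end{lemma}
\begin{proof}
The formula for $\hat\mu$ is the convolution theorem. Fix $\bfZ$, and let $D$ be the divergence of the posterior of $\bfX+\mC$ from the uniform distribution on $\ff_2^n/\mC$. No distribution on this set has divergence more than $n$ from uniform. So if $\lambda>1/2$, then $D\le2n\lambda$.

Suppose that $\lambda\le1/2$. The posterior is a mixture in which the image of $f/(1-\lambda)$ has weight $1-\lambda$. By Parseval's identity, the R\'enyi divergence of order two of this image from uniform is $\log\sum_{z\in\mC^\perp}\hat f(z)^2/(1-\lambda)^2$, and this bounds its KL divergence. Since $\hat f(0)=1-\lambda$, convexity gives
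\[
D\le n\lambda+\log\Big(1+4\sum_{z\in\mC^\perp\setminus\{0\}}\hat f(z)^2\Big).
\]
Now average over $\bfZ$ and apply Jensen's inequality.
\end{proof}

By \eqref{eq:dual}, a dual word is a sum of rows whose punctured parts cancel. We will show that sums of many rows are distributed almost like the dual words of a random linear code. The remaining sums contribute an amount that decreases geometrically with the number of rows. Without puncturing, this amount is dominated by the single rows, which give $n\theta^s$. With three punctured bits per row, a nontrivial cancellation requires more than $n/s^4$ rows, and the amount becomes exponentially small.

\subsection{Technical results}
The next proposition, proved in the Appendix, makes this precise. Part (a) assumes nothing about the channel from $\bfX$ to $\bfZ$.

\begin{proposition}\label{prop:main}
Let the parameters be admissible. Let $\bfX$ be uniform on $\ff_2^n$, let $(\bfX,\bfZ)$ be independent of the code, and put $\varphi=\ee\min\{1,K2^{\imath(\bfX;\bfZ)-k}\}$.
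\begin{enumerate}
\item[(a)] If $r\ge3$, then with probability $1-o(1)$,
\[
\Lambda(\mC_k)\le3n\varphi+n2^{-n/s^4}.
\]
If $r\ge c_1\log s$, the second term can be omitted.
\item[(b)] If $r=0$ and $\bfZ$ is the output of $n$ uses of a BMS channel with $0<\theta<1$, then
\[
\ee\,\Lambda(\mC_k)\le3n\varphi+25e^{2/\theta}\,n\theta^s .
\]
\end{enumerate}
\end{proposition}

To control the rate and the error probability, we need estimates for the codewords themselves. We use a conditioning argument from \cite{mosheiff} and \cite[Lemma 3.3]{pb}. A uniform vector of weight $w$ in $\ff_2^l$ is a vector of independent Bernoulli$(w/l)$ bits, conditioned on an event of probability at least $1/(l+1)$. Suppose that each of our at most $2(s+r)$ permutations acts on one fixed vector. We may then replace the permuted vectors by independent Bernoulli vectors of the same biases, losing a factor of at most $K_0$ in the probability of any event. We call this {\em Bernoulli replacement}. Applied to the vectors $\bfSi_iu$ and $\bfPi_iv$, it makes the $m$ checks independent and gives
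\begin{equation}\label{eq:primal}
\Pr(\bfJ_ku=\bfH_kv)\le K_0\Big(\frac{1+\rho(u)^r\rho(v)^s}2\Big)^m,
\end{equation}
where $\rho(u)^r=1$ if $r=0$.

\begin{lemma}\label{lem:dist}
For admissible parameters, with probability $1-o(1)$ we have $\dim\mC_k\ge k$ and $\mC_k\cap\Gamma\subseteq\mC_0\cap\{0,\one\}$.
\end{lemma}
\begin{proof}
We first show that with probability $1-o(1)$, the system $\bfJ_ku=\bfH_kv$ has no nonzero solution $(u,v)$ with $|v|\le\tau n$. Put $w=|u|+|v|$.

Let $1\le w\le b/16$. In a complete layer, reveal the positions of the $w$ ones of $(\bfSi_iu,\bfPi_iv)$ one at a time. Each falls in an already occupied check with conditional probability at most $w/(b-w)\le2w/b$. If all checks are satisfied, this happens at least $w/2$ times, which has probability at most $2^w(2w/b)^{w/2}=(8w/b)^{w/2}$. There are at most $(2esb/w)^w$ pairs of weight $w$. The expected number of solutions in this range is therefore at most
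\[
\sum_{w}\Big(16es\Big(\frac{8w}b\Big)^{d/2-1}\Big)^w\le\sum_w\Big(512es\,2^{-d/2}\,\frac wb\Big)^w\le\frac1b\sum_{w\ge1}w16^{1-w}=o(1),
\]
where we used \eqref{eq:s0}.

Let $w>b/16$ and $|v|\le\tau n$, so that $\rho(v)\ge0$. If $|v|>b/32$, then $\rho(v)^s\le e^{-1/16}$. Otherwise $|u|>b/32$, and $\rho(u)^r\le e^{-1/16}$ because $r$ is odd. In both cases \eqref{eq:primal} is at most $K_0((1+e^{-1/16})/2)^m\le K_02^{-\gamma n/25}$. There are at most $2^{rb+nh(\tau)}\le2^{\gamma n/50}$ such pairs, so the claim follows.

The solution space has dimension at least $n+rb-m=k$. By the claim, it projects injectively onto $\mC_k$, and $\mC_k$ has no nonzero word of weight at most $\tau n$.

It remains to consider weights at least $(1-\tau)n$. If $r$ is odd or $s$ is even, then $u=(s\bmod2)\one$ and $v=\one$ satisfy all checks. Hence $\one\in\mC_0$, and by linearity it is the only word of $\mC_k$ of such weight. If $r=0$ and $s$ is odd, then \eqref{eq:primal} is at most $K_02^{-\gamma n}$ for these weights, and a union bound excludes them.
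\end{proof}

\begin{lemma}\label{lem:far}
For admissible parameters and $v\notin\Gamma$,
\[
\Pr(v\in\mC_k)\le\begin{cases}K2^{k-n}&\text{if }r\ge3,\\ K2^{k-n}\exp(n|\rho(v)|^s)&\text{if }r=0.\end{cases}
\]
Moreover, $\dim\mC_k\le k+2\log K$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
For $r=0$ the bound follows directly from \eqref{eq:primal}. Let $r\ge3$. By \eqref{eq:s0} we have $m|\rho(v)|^s\le2nq^s\le b$, so \eqref{eq:primal} is at most $K_02^{-m}\exp(rb\rho(u)^2/2)$. Summing over $u$ with the help of \eqref{eq:count}, we obtain at most $(rb+1)K_02^{rb-m}\le K2^{k-n}$.

Outside $\Gamma$ we have $|\rho(v)|^s\le q^{s-2}\rho(v)^2\le\rho(v)^2/2$. Using \eqref{eq:count} again, we find in both cases that $\ee|\mC_k\setminus\Gamma|\le(n+1)K2^k$. The last assertion follows from Markov's inequality and Lemma~\ref{lem:dist}.
\end{proof}

\begin{construction}\label{con}
Let $0\le R_E<R_B\le1-\gamma$, where $k_B=nR_B$ and $k_E=nR_E$ are integers. Draw one matrix $[\bfJ\mid\bfH]$ and put $\mC_B=\mC_{k_B}$ and $\mC_E=\mC_{k_E}$. We denote this nested pair by $\NC(n,R_B,R_E,s,r)$.
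\end{construction}

If $r=0$ and the rates are multiples of $1/s$, this is Construction 3.1 of \cite{pb}. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\cW_B$ and $\cW_E$ be BMS channels, and let $(\mC_B,\mC_E)=\NC(n,R_B,R_E,s,r)$ have admissible parameters with $r\ge3$. With probability $1-o(1)$,
\begin{enumerate}
\item[$(1)$] $R(\mC_B,\mC_E)\ge R_B-R_E-\frac{8s\log(n+1)}n$,
\item[$(2)$] $P_e(\mC_B,\mC_E)\le(n+1)^{4s+1}\,2^{-n\Er(R_B,\cW_B)}$,
\item[$(3)$] $L^*(\mC_B,\mC_E)\le3(n+1)^{4s+1}\,2^{-n\Es(R_E,\cW_E)}+n2^{-n/s^4}$.
\end{enumerate}
If $r\ge c_1\log s$, the last term in $(3)$ can be omitted.

In particular, let $C_E<C_B<1$, and fix $r=3$ and any $s\ge s_0(1-C_B)$. Then every rate below $C_B-C_E$ is achieved with $P_e$ and $L^*$ at most $2^{-\Omega(n)}$. For every $\kappa>0$, the rate $C_B-C_E-O(\sqrt{\log n/n})$ is achieved with $P_e$ and $L^*$ at most $n^{-\kappa}$.
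\end{theorem}
\begin{proof}
Part (1) follows from Lemma~\ref{lem:dist} applied to $\mC_B$ and Lemma~\ref{lem:far} applied to $\mC_E$.

For (2), define $P'_e$ in the same way as $P_e$, with $\mC_B\setminus\Gamma$ in place of $\mC_B\setminus\mC_E$. Since $\mC_0\subseteq\mC_E$, Lemma~\ref{lem:dist} shows that $P_e\le P_e'$ with probability $1-o(1)$. Let $t\in[0,1]$. The number of $x$ with $P(x|\bfY)\ge P(\bfX|\bfY)$ is at most $\sum_x(P(x|\bfY)/P(\bfX|\bfY))^{1/(1+t)}$. Lemma~\ref{lem:far}, the union bound, and the inequality $\min\{1,y\}\le y^t$ give
\begin{equation}\label{eq:gal}
\ee P'_e\le K2^{t(k_B-n)}\,\ee\Big(\sum_{x\in\ff_2^n}P(x|\bfY)^{\frac1{1+t}}\Big)^{1+t}.
\end{equation}
For a memoryless channel the right-hand side equals $K2^{-n(E_0(t)-tR_B)}$. Choose the best $t$ and apply Markov's inequality with the factor $n$.

For (3), the inequality $\min\{1,y\}\le y^t$ shows that the quantity $\varphi$ for $k=k_E$ satisfies
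\begin{equation}\label{eq:phi}
\varphi\le K\min_{0\le t\le1}2^{-tk_E}\,\ee\,2^{t\,\imath(\bfX;\bfZ)}=K2^{-n\Es(R_E,\cW_E)}.
\end{equation}
Now use \eqref{eq:leak} and Proposition~\ref{prop:main}(a).

For the last two claims take $\gamma=1-C_B$, $k_B=\lfloor n(C_B-\epsilon)\rfloor$, and $k_E=\lceil n(C_E+\epsilon)\rceil$, and apply \eqref{eq:quad}. In the first claim $\epsilon$ is a small constant, and in the second it is a sufficiently large multiple of $\sqrt{\log n/n}$.
\end{proof}

\section{LDPC codes with fewer punctured bits}

We first show that exponential secrecy requires $r\ge3$, however the matrices are chosen. The starting point is that the eavesdropper can predict a check of low weight. The same observation underlies the converse bounds for LDPC codes in \cite{gallager63,su}.

\begin{proposition}\label{prop:lower}
Let $J$ and $H$ be binary matrices with $m$ rows, of row weights at most $r$ and $s$, respectively. Let $\mC_E=\{v:Hv=Ju\text{ for some }u\}$, let $\mC_B\supsetneq\mC_E$ be any linear code, and put $N=\dim\mC_B-\dim\mC_E$. Let $\cW_E$ be a BMS channel with $\theta=\theta(\cW_E)>0$.
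\begin{enumerate}
\item[(a)] If $r\le1$, then $L(\mC_B,\mC_E)\ge N\theta^{(r+1)s}/(2\ln2)$.
\item[(b)] If $r=2$, then $L(\mC_B,\mC_E)\ge\theta^{sg}/(2\ln2)$, where $g=(4m/N)\log(2m)$.
\end{enumerate}
For fixed $s$, $m=O(n)$, and $N=\Omega(n)$, these bounds are $\Omega(n)$ and $n^{-O(1)}$, respectively.
\end{proposition}
\begin{proof}
Here the transmitted word $\bfX$ is uniform on $\mC_B$. If $z\in\mC_E^\perp\setminus\mC_B^\perp$, then $z\cdot\bfX$ is a uniform bit determined by $\bfM$. Put $G=\prod_{i:z_i=1}\sigma(\bfZ_i)$. By \eqref{eq:theta}, $\ee[(-1)^{z\cdot\bfX}G]=\ee G^2=\theta^{|z|}$. The inequalities of Pinsker and Cauchy--Schwarz give
\begin{equation}\label{eq:bit}
I(z\cdot\bfX;\bfZ)\ge\frac{\ee\big(\ee[(-1)^{z\cdot\bfX}\mid\bfZ]\big)^2}{2\ln2}\ge\frac{\theta^{|z|}}{2\ln2}.
\end{equation}

(a) The space $\ker J^\tr$ is spanned by vectors of weight at most $r+1$. So $\mC_E^\perp=H^\tr\ker J^\tr$ is spanned by words of weight at most $(r+1)s$. Choose $N$ of them that are linearly independent modulo $\mC_B^\perp$. The corresponding bits are independent, so $I(\bfM;\bfZ)$ is at least the sum of their bounds \eqref{eq:bit}.

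(b) Form a multigraph whose vertices are the columns of $J$ and one extra vertex, and whose edges are the rows of $J$. A row of weight one joins its column to the extra vertex, and a zero row is a loop. The cycle space of this graph is $\ker J^\tr$. As long as there is a cycle of length at most $g$, record it and delete one of its edges. The recorded cycles, together with the cycle space of the remaining graph $G'$, span $\ker J^\tr$.

We claim that the cycle space of $G'$ has dimension less than $N$. Put $t=\lfloor m/N\rfloor+1$. Since $N\le m$, we have $t(2\log m+2)\le g$. Repeatedly remove from $G'$ either a vertex of degree at most one, or the edges of a path of length $t$ whose interior vertices have degree two. The first operation preserves the dimension of the cycle space. The second lowers it by at most one, and occurs at most $m/t<N$ times. So it suffices to show that nothing is left at the end.

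A remaining component cannot be a cycle, since such a cycle would be longer than $g\ge2t$ and would contain a removable path. It is therefore a subdivision of a multigraph of minimum degree at least three on at most $m$ vertices, in which every edge is replaced by at most $t$ edges. Such a multigraph has a cycle of length at most $2\log m+2$. This gives a cycle of length at most $g$ in $G'$, a contradiction.

By the claim, the images under $H^\tr$ of the recorded cycles span a subspace of $\mC_E^\perp$ of codimension less than $N$. One of them therefore lies outside $\mC_B^\perp$. Its weight is at most $sg$, and \eqref{eq:bit} applies.
\end{proof}

For Gallager's ensemble, the bound in part (a) is tight up to a constant factor. The proof uses the following estimate, which is also needed in the Appendix. Put
\[
\omega(v)=\min\{q,\ |\rho(v)|+1/s\},\qquad \vartheta=(\theta+2/s)^s\le e^{2/\theta}\theta^s .
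\]
By Hoeffding's inequality, the set where $|\rho(v)|>\theta+1/s$ has $\beta_\theta$-measure at most $2e^{-n/(2s^2)}$. On this set $2\omega(v)^s\le2q^s\le1/(4s^2)$ by \eqref{eq:s0}, and outside it $\omega(v)^s\le\vartheta$. Hence
\begin{equation}\label{eq:hoeff}
\sum_v\beta_\theta(v)\big(e^{2n\omega(v)^s}-1\big)\le e^{2n\vartheta}-1+2e^{-n/(4s^2)}.
\end{equation}

\begin{theorem}\label{thm:plain}
Let $\cW_B$ and $\cW_E$ be BMS channels with $0<C_E<C_B\le1-\gamma$. Put $\theta_B=\theta(\cW_B)$, $\theta_E=\theta(\cW_E)$, and $\Delta=n^{-1/2}\log^2n$, and let $\delta\in(0,1)$. There is a constant $c_2$, depending only on the channels, with the following property. Let $(\mC_B,\mC_E)=\NC(n,R_B,R_E,s,0)$ have admissible parameters with
\[
C_E+\Delta\le R_E<R_B\le C_B-\Delta-c_2\theta_B^s .
\]
Then with probability at least $1-\delta-o(1)$,
\begin{enumerate}
\item[$(1)$] $R(\mC_B,\mC_E)\ge R_B-R_E-\frac{8s\log(n+1)}n$,
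\item[$(2)$] $P_e(\mC_B,\mC_E)\le1/n$,
\item[$(3)$] $\frac{R(\mC_B,\mC_E)}{2\ln2}\,n\theta_E^s\le L(\mC_B,\mC_E)\le L^*(\mC_B,\mC_E)\le\frac{c_2}\delta\,n\theta_E^s$.
\end{enumerate}
If $R_B-R_E$ is bounded away from zero, the leakage thus tends to zero in probability if and only if $n\theta_E^s\to0$.
\end{theorem}
\begin{proof}
Part (1) is proved as in Theorem~\ref{thm:main}, and the lower bound in (3) is Proposition~\ref{prop:lower}(a). By \eqref{eq:phi} and \eqref{eq:quad}, we have $\varphi\le K2^{-c\log^4n}\le\theta_E^s$. The upper bound in (3) follows from \eqref{eq:leak}, Proposition~\ref{prop:main}(b), and Markov's inequality, provided that $c_2\ge28e^{2/\theta_E}$.

For (2) it again suffices to bound $P_e'$. Put $I_0=n(C_B-\Delta/2)$. If $\imath(\bfX;\bfY)>I_0$, then every competing word has posterior probability greater than $2^{I_0-n}$. By \eqref{eq:beta},
\[
P_e'\le\Pr(\imath(\bfX;\bfY)\le I_0)+2^{n-I_0}\sum_{v\in\mC_B\setminus\Gamma}\beta_{\theta_B}(v).
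\]
The first term is $2^{-\Omega(\log^4n)}$ by \eqref{eq:quad}. Outside $\Gamma$ we have $|\rho(v)|\le\omega(v)$. So by Lemma~\ref{lem:far} and \eqref{eq:hoeff}, the expectation of the second term is at most
\[
3K2^{k_B-I_0}\exp\big(2e^{2/\theta_B}n\theta_B^s\big)\le3K2^{-n\Delta/2},
\]
provided that $c_2\ge3e^{2/\theta_B}$. Markov's inequality completes the proof.
\end{proof}

Take $s=\lceil a\log n\rceil$ and rates at a constant distance from $C_B$ and $C_E$, as in \cite{pb}. The leakage is then of order $n^{1-a\log(1/\theta_E)}$, and strong secrecy holds exactly when $a>1/\log(1/\theta_E)$.

\section{Punctured LDPC codes on general wiretap channels}\label{sec:general}

Neither Proposition~\ref{prop:main}(a) nor \eqref{eq:gal} uses channel symmetry. This lets us reach the secrecy capacity even when it differs from $C_B-C_E$. For finite alphabets, Csisz\'ar and K\"orner \cite{ck} proved that $C_s$ is the maximum of $I(\bfV;\bfY_1)-I(\bfV;\bfZ_1)$ over Markov chains $\bfV-\bfX_1-(\bfY_1,\bfZ_1)$ with $\bfV$ finitely valued.

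\begin{theorem}\label{thm:general}
Consider a memoryless wiretap channel with finite alphabets, and let $0<R<C_s$. There are integers $\nu$ and $s$, rates $R_E<R_B$ that are multiples of $1/s$, and a stochastic map $\Phi$ from $\ff_2^\nu$ to the input alphabet with the following property. Let $n$ be a multiple of $\nu s$ and let $(\mC_B,\mC_E)=\NC(n,R_B,R_E,s,3)$. Consider the scheme that uses coset encoding, adds a fixed vector $x_0$, and applies $\Phi$ independently to each block of $\nu$ bits. With probability $1-o(1)$, there is $x_0$ for which this scheme has rate at least $R$ per channel use, and error probability and leakage $2^{-\Omega(n)}$ for a uniform message. After at most half of the messages are discarded, the same holds for all message distributions.
\end{theorem}
\begin{proof}
By continuity, there is a Markov chain with $I(\bfV;\bfY_1)-I(\bfV;\bfZ_1)>R$ in which the probabilities of $\bfV$ are multiples of $2^{-\nu}$ for some $\nu$. Write $\bfV$ as a function of a uniform element of $\ff_2^\nu$, and replace $\bfV$ by that element. This changes neither mutual information. Let $\Phi$ be the conditional distribution of the channel input given $\bfV$. For a small enough $\gamma$ and a large enough $s\ge s_0(\gamma)$, there are multiples $R_E,R_B\le1-\gamma$ of $1/s$ with
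\[
I(\bfV;\bfZ_1)<\nu R_E<\nu R_B<I(\bfV;\bfY_1),\qquad \nu(R_B-R_E)>R .
\]
The claim about the rate follows from Lemmas~\ref{lem:dist} and~\ref{lem:far}.

Let $\bfX$ be uniform on $\ff_2^n$, and send it through $\Phi$ and $n/\nu$ uses of the channel. The expectations in \eqref{eq:gal} and \eqref{eq:phi} factor over the blocks. Apart from the polynomial factor $K$, the two bounds have exponents per block that vanish at $t=0$. Their derivatives there are $I(\bfV;\bfY_1)-\nu R_B>0$ and $\nu R_E-I(\bfV;\bfZ_1)>0$. Taking $t$ small and using Proposition~\ref{prop:main}(a), we obtain $P_e(\mC_B,\mC_E)+\Lambda(\mC_E)\le2^{-cn}$ with probability $1-o(1)$, for some $c>0$.

Assign to each coset $S$ of $\mC_E$ in $\ff_2^n$ a cost, equal to $D(P_{\bfZ|\bfX\in S}\|P_{\bfZ})$ plus the probability of the error event given $\bfX\in S$. The average cost is $P_e+\Lambda$. So there is a coset $x_0+\mC_B$ within which the average cost is at most $2^{-cn}$. This proves the claim for a uniform message. At least half of the cosets $S\subset x_0+\mC_B$ have cost at most $2^{1-cn}$, and keeping only these proves the last claim.
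\end{proof}

Two questions remain. We do not know the smallest $s$ for which Theorem~\ref{thm:main} holds. We also do not know an efficient decoder for these codes. Plain belief propagation does not start, because every check has three punctured neighbors.

\appendix
\section{Proof of Proposition~\ref{prop:main}}

We need three lemmas. The first is a known bound on Krawtchouk polynomials; see \cite{dilv}. We include the short argument, which is taken from \cite[Sec.~2]{tao}.

\begin{lemma}\label{lem:kraw}
Let $v\in\ff_2^n$ have bias $\rho$, and let $\boldsymbol z$ be a uniform vector of weight $\ell$, where $2\le\ell\le n$. Then
\[
|\ee(-1)^{v\cdot\boldsymbol z}|\le\big(\rho^2+(1-\rho^2)\ell/n\big)^{\ell/2}.
\]
\end{lemma}
\begin{proof}
Let $\kappa_j$ be the $j$th elementary symmetric mean of the numbers $(-1)^{v_i}$. The expectation equals $\kappa_\ell$, while $\kappa_1=\rho$ and $\kappa_2=(n\rho^2-1)/(n-1)$. Differentiate the polynomial $\prod_i(x-(-1)^{v_i})$ a total of $n-\ell$ times. By Rolle's theorem the result has $\ell$ real roots $\xi_i$, and their symmetric means are again $\kappa_1,\dots,\kappa_\ell$. By the AM--GM inequality,
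\[
|\kappa_\ell|^{2/\ell}\le\frac1\ell\sum_i\xi_i^2=\ell\kappa_1^2-(\ell-1)\kappa_2=\rho^2+(1-\rho^2)\frac{\ell-1}{n-1}.\qedhere
\]
\end{proof}

Split $y\in\ff_2^{m_0}$ into layers $y_1,\dots,y_{s+r}\in\ff_2^b$. The contributions of the $i$th layer to $\bfJ^\tr y$ and $\bfH^\tr y$ are uniform vectors of bias $\rho(y_i)$, and all these vectors are independent. For $y$ supported on the first $m$ coordinates, put $T(y)=\prod_{i\le d}|\rho(y_i)|$. Call such a $y$ {\em heavy} if $T(y)\le(\gamma/8)^2$, and {\em light} otherwise. The next lemma says that the heavy vectors satisfy a dual universality condition in the sense of \cite{th}.

\begin{lemma}\label{lem:heavy}
For admissible parameters and every $z\in\ff_2^n$,
\[
\sum_{y\ \mathrm{heavy}}\Pr(\bfJ^\tr y=0,\ \bfH^\tr y=z)\le K2^{-k}.
\]
\end{lemma}
\begin{proof}
Fix the weights of $y_1,\dots,y_d$, and hence $T=T(y)$. After Bernoulli replacement, the $m_0$ coordinates of $(\bfJ^\tr y,\bfH^\tr y)$ are independent, and each takes any given value with probability at most $(1+T)/2$. So every term of the sum is at most $K_02^{-m_0}e^{2nT}$. By \eqref{eq:count} and the AM--GM inequality, the number of $y$ with these weights is at most
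\[
2^m\exp\Big(-\frac b2\sum_{i\le d}\rho(y_i)^2\Big)\le2^m\exp\Big(-\frac{bd}2T^{2/d}\Big)\le2^m\exp\Big(-\frac{\gamma n}4\sqrt T\Big).
\]
For heavy $y$ we have $2T\le\gamma\sqrt T/4$. Each choice of weights therefore contributes at most $K_02^{m-m_0}=K_02^{-k}$, and there are at most $(n+1)^{s+r}$ choices.
\end{proof}

Let $\cY_j$ be the set of vectors in $\ff_2^{m_0}$ of weight $j$ with at most $b/2$ ones in each layer. Put $j_0=b/s^3=n/s^4$ and $j_1=b\ln(16/\gamma)$. By \eqref{eq:s0},
\begin{equation}\label{eq:few}
\sum_{j\le j_1}|\cY_j|\le(2es)^{j_1}\le2^{\gamma n/100}.
\end{equation}

\begin{lemma}\label{lem:hidden}
Let the parameters be admissible with $r\ge3$. With probability $1-o(1)$, no $y\in\cY_j$ with $1\le j\le j_0$ satisfies $\bfJ^\tr y\in\{0,\one\}$. If $r\ge c_1\log s$, the same holds for $1\le j\le j_1$.
\end{lemma}
\begin{proof}
First let $j\le b/12$. Then $|\bfJ^\tr y|\le rj<rb$, so $\bfJ^\tr y\ne\one$. Reveal the $rj$ positions of the ones in the chosen rows of $\bfJ$ one at a time. Each is uniform on a set of at least $rb-rj$ positions, so it repeats an earlier position with conditional probability at most $3j/(2b)$. If $\bfJ^\tr y=0$, there are at least $rj/2$ repetitions. This has probability at most $2^{rj}(3j/(2b))^{rj/2}=(6j/b)^{rj/2}$. Since $|\cY_j|\le(2esb/j)^j$, the expected number of solutions in $\cY_j$ is at most $\alpha_j^j$, where
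\[
\alpha_j=12es\,(6j/b)^{r/2-1}\le80s\,2^{-(r-3)/2}\sqrt{j/b}.
\]
We have $\alpha_j\le1/2$ for $j\le j_0$, and for all $j\le b/12$ if $r\ge c_1\log s$. Over the respective range,
\[
\sum_j\alpha_j^j\le\frac{80s}{\sqrt b}\sum_{j\ge1}\sqrt j\,2^{1-j}=o(1).
\]

Now let $r\ge c_1\log s$ and $b/12<j\le j_1$. Then $0\le\prod_{i\le s+r}\rho(y_i)\le e^{-2j/b}\le e^{-1/6}$. Bernoulli replacement gives
\[
\Pr(\bfJ^\tr y\in\{0,\one\})\le2K_0\Big(\frac{1+e^{-1/6}}2\Big)^{rb}\le2K_02^{-rb/10}.
\]
By the choice of $c_1$ we have $(2es)^{j_1}\le2^{rb/20}$, and a union bound finishes the proof.
\end{proof}

We now prove the proposition. Apply Lemma~\ref{lem:fourier} with
\[
f_{\bfZ}(x)=\begin{cases}P(x|\bfZ)&\text{if }P(x|\bfZ)\le2^{k-n}/K,\\0&\text{otherwise.}\end{cases}
\]
The resulting function $\mu$ does not depend on the code. With $\xi=K2^{\imath(\bfX;\bfZ)-k}$, we have
\begin{equation}\label{eq:mu}
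\ee\lambda_{\bfZ}=\Pr(\xi>1)\le\varphi,\qquad K2^{n-k}\mu(0)=\ee[\xi;\ \xi\le1]\le\varphi .
\end{equation}
Also $\sum_v\mu(v)\le1$, and the truncation ensures that $\mu(v)\le2^{-\gamma n}$ for all $v$. Put $S=\sum_{z\in\mC_k^\perp\setminus\{0\}}\hat\mu(z)$, so that
\begin{equation}\label{eq:start}
\Lambda(\mC_k)\le2n\varphi+\log(1+4S).
\end{equation}
We bound $S$ using \eqref{eq:dual}. Since $\hat\mu\ge0$, we are free to count a word more than once.

\smallskip\noindent{\em Heavy vectors.} Let $S_{\rm h}$ be the sum of $\hat\mu(\bfH^\tr y)$ over the heavy $y$ with $\bfJ^\tr y=0$. By Lemma~\ref{lem:heavy} and \eqref{eq:mu},
\begin{equation}\label{eq:Sh}
\ee S_{\rm h}\le K2^{-k}\sum_z\hat\mu(z)=K2^{n-k}\mu(0)\le\varphi .
\end{equation}

\smallskip\noindent{\em Light vectors.} Let $y$ be light with $\bfJ^\tr y=0$. Obtain $\bar y$ from $y$ by complementing every layer of weight more than $b/2$. Then
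\[
(\gamma/8)^2<T(y)\le\exp\Big(-\frac2b\sum_{i\le d}|\bar y_i|\Big).
\]
Layer $d+1$ of $\bar y$, if present, has weight at most $b/2$, and the later layers are zero. So $\bar y\in\cY_j$ for some $j\le b\ln(8/\gamma)+b/2\le j_1$. Because the rows of each layer add up to $\one$, there is $\eta\in\{0,1\}$ with
\[
\bfH^\tr y=\bfH^\tr\bar y+\eta\one,\qquad \bfJ^\tr\bar y=\eta\one .
\]
If $\bar y=0$, the dual word $\bfH^\tr y$ is $0$ or $\one$, and for $r\ge3$ the second equation forces it to be $0$. For $j\ge1$ define
\[
S_j=\sum_{y'\in\cY_j}\ \sum_{\eta\in\{0,1\}}\hat\mu(\bfH^\tr y'+\eta\one).
\]
Expand $\hat\mu$ and apply Lemma~\ref{lem:kraw} to each nonzero layer of $y'$, with $\ell=s|y'_i|$. Since $\ell/n=|y_i'|/b\le\min\{1/2,j/b\}$, independence of the layers gives
\begin{equation}\label{eq:Sj}
\ee S_j\le2|\cY_j|\sum_v\mu(v)\,\omega_j(v)^{sj},\qquad
\omega_j(v)=\Big(\rho(v)^2+(1-\rho(v)^2)\min\Big\{\frac12,\frac jb\Big\}\Big)^{1/2}.
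\end{equation}
Here $\omega_j\le1$ everywhere, and $\omega_j\le q$ outside $\Gamma$. By \eqref{eq:few}, the terms of \eqref{eq:Sj} with $v\in\Gamma$, summed over all $1\le j\le j_1$, total at most
\begin{equation}\label{eq:near}
2\cdot2^{\gamma n/100}\cdot|\Gamma|\,2^{-\gamma n}\le2^{-n/s^4}.
\end{equation}
By \eqref{eq:s0}, the terms with $v\notin\Gamma$ and $j_0<j\le j_1$ total at most
\begin{equation}\label{eq:mid}
2\sum_{j>j_0}\Big(\frac{2enq^s}j\Big)^j\le2\sum_{j>j_0}(2es^4q^s)^j\le4\cdot2^{-n/s^4}.
\end{equation}

\smallskip\noindent{\em Part} (a). On the event of Lemma~\ref{lem:hidden},
\[
S\le S_{\rm h}+\sum_{j_0<j\le j_1}S_j .
\]
By \eqref{eq:Sh}, \eqref{eq:near}, and \eqref{eq:mid}, the expectation of the right-hand side is at most $\varphi+5\cdot2^{-n/s^4}$. By Markov's inequality, it exceeds $n/30$ times this value with probability at most $30/n$. Since $\log(1+4S)\le6S$, the claim follows from \eqref{eq:start}. If $r\ge c_1\log s$, then Lemma~\ref{lem:hidden} gives $S\le S_{\rm h}$, and the term $2^{-n/s^4}$ does not appear.

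\smallskip\noindent{\em Part} (b). In this case
\[
S\le S_{\rm h}+\hat\mu(\one)+\sum_{1\le j\le j_1}S_j .
\]
We have $|\hat f_{\bfZ}(\one)|\le\prod_i|\sigma(\bfZ_i)|+\lambda_{\bfZ}$, and so $\hat\mu(\one)\le2\theta^n+2\varphi$. It remains to bound the terms of \eqref{eq:Sj} with $v\notin\Gamma$ and $1\le j\le j_0$. For these terms $\omega_j(v)\le\omega(v)$, since $\sqrt{j/b}\le1/s$. Moreover, $\mu\le\beta_\theta$ by \eqref{eq:beta}. By the binomial theorem and \eqref{eq:hoeff}, they total at most
\[
2\sum_v\beta_\theta(v)\big((1+\omega(v)^s)^{2n}-1\big)\le2(e^{2n\vartheta}-1)+4\cdot2^{-n/s^4}.
\]
Altogether,
\[
\ee S\le2(e^{2n\vartheta}-1)+3\varphi+9\cdot2^{-n/s^4}+2\theta^n .
\]
Apply Jensen's inequality to \eqref{eq:start}, and use $\log(1+x+y)\le\log(1+x)+y\log e$ and $1+8(e^x-1)\le e^{8x}$ for $x,y\ge0$. We obtain
\[
\ee\,\Lambda(\mC_k)\le(2n+18)\varphi+24n\vartheta+54\cdot2^{-n/s^4}+12\theta^n .
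\]
Since $s\le\log^2n$, the last two terms are $o(\theta^s)$. As $\vartheta\le e^{2/\theta}\theta^s$, this proves (b). \qed

\end{document}
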